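\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rk}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\title{One stability proof for Try-Once-Discard and Round-Robin scheduling in linear networked systems with communication delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the input-to-state stability theorems of Liu, Fridman and Hetel for linear networked control systems under weighted Try-Once-Discard (TOD) and Round-Robin (RR) scheduling. As in their work, there are $N\ge2$ sensor nodes, packets arrive in order and without loss, and the sampling intervals and delays are bounded. A delay may exceed a sampling interval. Once the nodes are suitably ordered, the mean square errors of both protocols obey the same scalar recursive inequality. This inequality and one continuous Lyapunov--Krasovskii functional replace three discontinuous functionals and the analysis of their jumps. Both theorems are recovered with their original matrix inequalities and solution bounds. The proof also shows that the conditions given for RR are sufficient for TOD for every $N\ge2$, provided that the TOD weights are taken from these conditions.
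\end{abstract}

\section{Introduction}
When the sensors of a Networked Control System (NCS) share a channel, a protocol must decide which of them transmits. Round-Robin (RR) serves the nodes cyclically, whereas Try-Once-Discard (TOD) \cite{WYB} serves the node with the largest error. Stability under these protocols has been studied by means of hybrid models \cite{NT,HTWN} and discrete-time models \cite{DHWH}. In those works the delays, if present, are shorter than the sampling intervals.

Longer delays can be handled by the time-delay approach. Liu, Fridman and Hetel applied it to RR in \cite{LFH12} and to both protocols in \cite{LFH}. The main result of the latter paper, Theorem 3.2, gives Linear Matrix Inequalities (LMIs) for Input-to-State Stability (ISS) under TOD. Its companion, Theorem 5.2, covers RR, and also TOD when there are $N=2$ nodes. The proofs use three functionals that contain the scheduling error and jump at the updating instants. Each has its own lemma. For RR with $N>2$ the jumps are compensated over several steps, by an induction that carries a sum of integral correction terms. The method was later extended to decentralized systems, with LMIs of reduced order \cite{FF}, and to discrete time \cite{LSFX}; see the survey \cite{LSF} and the book \cite{LFX}. To our knowledge, these treatments still rely on functionals built separately for each protocol.

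In the present paper we prove both theorems of \cite{LFH} by one argument. List the nodes by the size of their errors under TOD, and by the age of their data under RR. In either case, the mean square error of the first $j+1$ nodes after a step is at most that of the first $j$ nodes before it, plus the squared output increment. Hence, after a transient, the error that enters the plant is bounded by the last $N-1$ increments, even though TOD may leave a node unserved indefinitely. We insert this bound into the integrated Lyapunov inequality of one continuous functional. No jumps have to be estimated. As a by-product, the RR conditions of \cite{LFH} guarantee ISS under TOD, with the weights that they provide, for every $N\ge2$.

The model, the LMIs and the terms of the functional are taken from \cite{LFH}. The standard computation in Appendix A also follows that paper. The idea that TOD and a cyclic schedule admit the same error bound after $N$ transmissions is due to Walsh, Ye and Bushnell \cite{WYB}, who assume a uniform bound on the growth of the error per step. Lemma \ref{lem:order} is a quadratic counterpart that keeps track of the individual increments; for $N=2$ it is essentially the observation behind \cite[Lemma 4.1]{LFH}. Estimating the network-induced error separately from the plant is the usual input--output viewpoint (see, e.g., \cite{NT,CKF}).

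\medskip\noindent{\bf Notation:}
For a symmetric matrix $M\ge0$ we write $|v|_M^2=v^TMv$. A block determined by symmetry is marked $*$. We set $x_t(\theta)=x(t+\theta)$ for $\theta\in[-\tau_M,0]$. The space $W$ consists of the absolutely continuous $\phi:[-\tau_M,0]\to\R^n$ with $\dot\phi\in L_2$, and $\|\phi\|_W=\max|\phi|+\|\dot\phi\|_{L_2}$. The essential supremum of $|\omega|$ on $[t_0,t]$ is $\|\omega[t_0,t]\|_\infty$. By Jensen's inequality we mean $|\int_a^bf|_M^2\le(b-a)\int_a^b|f|_M^2$. Numbers of statements and formulas in \cite{LFH} refer to its arXiv version.

\section{Problem formulation}
\subsection{The NCS and its hybrid model}
The plant $\dot x=Ax+Bu+D\omega$ has state $x\in\R^n$, an essentially bounded disturbance $\omega$, and $N\ge2$ sensor outputs $y_i=C_ix\in\R^{n_i}$. Put $y=\col\{y_1,\dots,y_N\}=Cx$. The sampling instants satisfy $0=s_0<s_1<\cdots$ and $s_k\to\infty$. At time $s_k$ the active node $i_k^*$ sends its output, which arrives at time $t_k$. We assume that $t_0<t_1<\cdots$ and that, for given $0\le\eta_m<\tau_M$,
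\begin{equation}\label{timing}
t_k-s_k\ge\eta_m,\qquad t_{k+1}-s_k\le\tau_M,\qquad k\ge0.
\end{equation}
With $h=\tau_M-\eta_m$ it follows that
\begin{equation}\label{steps}
t_{k+1}-t_k\le h,\qquad s_{k+1}-s_k\le h.
\end{equation}

Let $e_i(t_k)$ be the value held for node $i$ before the $k$th update, minus $y_i(s_k)$, and let $e=\col\{e_1,\dots,e_N\}$. Denote by $z_k$ the vector $e(t_k)$ with its block $i_k^*$ replaced by zero, and put $d_k=y(s_k)-y(s_{k+1})$. The closed-loop model \cite[(6)--(7)]{LFH} is
\begin{gather}
\dot x(t)=Ax(t)+A_1x(s_k)+\sum_{i\ne i_k^*}B_ie_i(t_k)+D\omega(t),\quad t\in[t_k,t_{k+1}),\label{flow}\\
e(t_{k+1})=z_k+d_k,\label{reset}
\end{gather}
where $x$ is continuous and $e$ is constant on each $[t_k,t_{k+1})$. A static gain $K=[K_1\ \cdots\ K_N]$ gives $A_1=BKC$ and $B_i=BK_i$. We allow arbitrary $A_1$ and $B_i$, which also covers the dynamic output feedback model of \cite{LFH}.

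The initial data $x_{t_0}\in W$ and $e(t_0)$ are arbitrary. Note that $s_0\in[t_0-\tau_M,t_0]$. The solution is constructed interval by interval, and $x$ is locally absolutely continuous with a locally square integrable derivative.

\subsection{Scheduling protocols}
Let $Q_i>0$ be $n_i\times n_i$ matrices and $Q=\diag\{Q_1,\dots,Q_N\}$.

\subsubsection*{TOD protocol}
The active node $i_k^*$ is any maximizer of $|e_i(t_k)|_{Q_i}$ over $i=1,\dots,N$.

\subsubsection*{RR protocol}
The sequence $i_k^*$ has period $N$ and contains every node once per period. We extend it periodically to negative $k$.

\begin{defi}
The system \eqref{flow}--\eqref{reset} is \emph{ISS} if there are $c,\delta>0$ such that all its solutions satisfy, for $t\ge t_0$,
\[
|x(t)|^2+|e(t)|^2\le ce^{-\delta(t-t_0)}\big[\|x_{t_0}\|_W^2+|e(t_0)|^2\big]+c\|\omega[t_0,t]\|_\infty^2 .
\]
It is \emph{$x$-ISS} if this holds with $|e(t)|^2$ omitted from the left-hand side.
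\end{defi}

Section \ref{sec:main} establishes one ISS criterion for both protocols. Section \ref{sec:recover} shows that it contains the two theorems of \cite{LFH}.

\section{ISS under TOD/RR protocol: general $N$}\label{sec:main}
Let $\alpha>0$. Let the $n\times n$ matrices $P,S_0,S_1,R_0,R_1$ and the $n_i\times n_i$ matrices $U_i,G_i$ be positive definite, and put $U=\diag\{U_i\}$, $G=\diag\{G_i\}$. Along a solution define
\begin{equation}\label{V}
\begin{aligned}
V_k(t)={}&|x(t)|_P^2+\int_{t-\eta_m}^te^{2\alpha(s-t)}|x(s)|_{S_0}^2ds
+\int_{t-\tau_M}^{t-\eta_m}e^{2\alpha(s-t)}|x(s)|_{S_1}^2ds\\
&+\eta_m\int_{-\eta_m}^0\int_{t+\theta}^te^{2\alpha(s-t)}|\dot x(s)|_{R_0}^2ds\,d\theta\\
&+h\int_{-\tau_M}^{-\eta_m}\int_{t+\theta}^te^{2\alpha(s-t)}|\dot x(s)|_{R_1}^2ds\,d\theta\\
&+h\int_{s_k}^te^{2\alpha(s-t)}|\dot y(s)|_G^2ds,\qquad t\ge t_k.
\end{aligned}
\end{equation}
Our Lyapunov functional is $V_0$, which is locally absolutely continuous on $[t_0,\infty)$ and does not contain $e$. The other $V_k$ serve only to state the bounds: on $[t_k,t_{k+1})$, $V_k$ is the quantity called $V$ in \cite[(10)]{LFH}.

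At step $k$, list the nodes as follows:
\begin{itemize}
\item under TOD, by nondecreasing $|e_i(t_k)|_{Q_i}$, with $i_k^*$ last;
\item under RR, in the order $i_{k-1}^*,i_{k-2}^*,\dots,i_{k-N}^*=i_k^*$.
\end{itemize}
For $1\le j\le N$ let $m_j(k)$ be \emph{the average of $|e_i(t_k)|_{Q_i}^2$ over the first $j$ nodes of the list}. Set $m_j(k)=0$ for $j\le0$. Since the active node is last,
\begin{equation}\label{means}
|z_k|_Q^2=(N-1)\,m_{N-1}(k),\qquad |e(t_k)|_Q^2=N\,m_N(k).
\end{equation}

\begin{lem}\label{lem:order}
Under either protocol,
\begin{equation}\label{onestep}
m_{j+1}(k+1)\le m_j(k)+|d_k|_Q^2,\qquad 0\le j\le N-1,\quad k\ge0.
\end{equation}
Consequently,
\begin{equation}\label{memory}
m_j(k)\le m_{j-k}(0)+\sum_{l=\max\{0,k-j\}}^{k-1}|d_l|_Q^2,\qquad 1\le j\le N,\quad k\ge0.
\end{equation}
\end{lem}

\begin{proof}
Let $J$ consist of the first $j$ nodes at step $k$ together with $i_k^*$. Under RR these are exactly the first $j+1$ nodes at step $k+1$. Under TOD the first $j+1$ nodes at step $k+1$ minimize the sum of squared errors among all sets of that size. In both cases
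\[
(j+1)\,m_{j+1}(k+1)\le\sum_{i\in J}|e_i(t_{k+1})|_{Q_i}^2 .
\]
The block $i_k^*$ of $z_k$ is zero, so the restriction of $z_k$ to $J$ has squared weighted norm $j\,m_j(k)$. By \eqref{reset} and the triangle and Cauchy--Schwarz inequalities, the last sum is at most
\[
\Big(\sqrt{j\,m_j(k)}+|d_k|_Q\Big)^2\le(j+1)\big(m_j(k)+|d_k|_Q^2\big).
\]
This proves \eqref{onestep}. Applying it $\min\{j,k\}$ times gives \eqref{memory}.
\end{proof}

The error will enter the Lyapunov inequality through the function
\[
w(t)=z_k^T\big(h^{-1}U-2\alpha Q\big)z_k,\qquad t\in[t_k,t_{k+1}).
\]
Summing \eqref{memory} bounds its integral.

\begin{lem}\label{lem:sum}
Assume that
\begin{equation}\label{cond}
(N-1)U_i\le Q_i,\qquad G_i\ge(N-1)e^{2\alpha\tau_M}Q_i,\qquad i=1,\dots,N.
\end{equation}
Then, under either protocol, for $0\le p\le k$ and $t\in[t_k,t_{k+1})$,
\begin{equation}\label{integral}
\int_{t_p}^te^{2\alpha s}w(s)\,ds\le e^{2\alpha t_0}\sum_{j=1}^{N-1-p}m_j(0)+h\int_{s_0}^{s_k}e^{2\alpha s}|\dot y(s)|_G^2\,ds,
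\end{equation}
where an empty sum is zero.
\end{lem}

\begin{proof}
On $[t_r,t_{r+1})$, relations \eqref{means} and \eqref{cond} give
\begin{equation}\label{wbound}
hw\le[1-2\alpha(N-1)h]\,m_{N-1}(r)\le e^{-2\alpha(N-1)h}m_{N-1}(r).
\end{equation}
By \eqref{steps}, the left-hand side of \eqref{integral} is therefore at most
\[
\sum_{r=p}^kc_r\,m_{N-1}(r),\qquad c_r=e^{2\alpha[t_{r+1}-(N-1)h]}.
\]
Substitute \eqref{memory}. The initial term $m_{N-1-r}(0)$ vanishes unless $r\le N-2$, and then $c_r\le e^{2\alpha t_0}$. This accounts for the sum in \eqref{integral}. An increment $|d_l|_Q^2$, $0\le l<k$, occurs only for $l+1\le r\le l+N-1$, and then $c_r\le e^{2\alpha t_{l+1}}\le e^{2\alpha(s_l+\tau_M)}$. By \eqref{cond} and Jensen's inequality, its total contribution is at most
\[
(N-1)e^{2\alpha(s_l+\tau_M)}|d_l|_Q^2\le e^{2\alpha s_l}|d_l|_G^2\le h\int_{s_l}^{s_{l+1}}e^{2\alpha s}|\dot y(s)|_G^2\,ds .
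\]
Summation over $l$ completes the proof.
\end{proof}

We now state the LMIs. Let $b>0$, $S_{12}\in\R^{n\times n}$ and
\[
\Phi=\begin{bmatrix}R_1&S_{12}\\ *&R_1\end{bmatrix},\qquad H=\eta_m^2R_0+h^2R_1+hC^TGC.
\]
For each $i$ let $\xi=\col\{\xi_1,\xi_2,\xi_3,\xi_4,(e_j)_{j\ne i},\omega\}$, where $\xi_1,\dots,\xi_4\in\R^n$. Define the matrix $\Xi_i$ and the symmetric matrix $\Pi_i$ by
\begin{equation}\label{Pi}
\begin{aligned}
\Xi_i\xi={}&A\xi_1+A_1\xi_3+\sum_{j\ne i}B_je_j+D\omega,\\
\xi^T\Pi_i\xi={}&2\xi_1^TP\Xi_i\xi+|\xi_1|_{S_0+2\alpha P}^2\\
&-e^{-2\alpha\eta_m}\big(|\xi_2|_{S_0}^2-|\xi_2|_{S_1}^2+|\xi_1-\xi_2|_{R_0}^2\big)\\
&-e^{-2\alpha\tau_M}\big(|\xi_4|_{S_1}^2+|\col\{\xi_2-\xi_3,\xi_3-\xi_4\}|_\Phi^2\big)\\
&-\sum_{j\ne i}e_j^T\big(h^{-1}U_j-2\alpha Q_j\big)e_j-b|\omega|^2 .
\end{aligned}
\end{equation}
In the notation of \cite{LFH}, $\Pi_i=\Sigma_i-(F^i)^T\Phi F^ie^{-2\alpha\tau_M}$. Thus the LMIs (20)--(21) of that paper are
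\begin{equation}\label{LMI}
\Phi\ge0,\qquad\begin{bmatrix}\Pi_i&\Xi_i^TH\\ *&-H\end{bmatrix}<0,\qquad i=1,\dots,N.
\end{equation}

\begin{thm}\label{thm:main}
Given $N\ge2$, $0\le\eta_m<\tau_M$ and $\alpha>0$, let $b>0$, a matrix $S_{12}$ and positive definite matrices $P,S_0,S_1,R_0,R_1,Q_i,U_i,G_i$ satisfy \eqref{cond} and \eqref{LMI}. Consider \eqref{flow}--\eqref{reset} with the timing \eqref{timing}, under TOD with the weights $Q_i$ or under RR. Then the system is ISS. Moreover, for $t\in[t_k,t_{k+1})$ and $\Delta\ge\|\omega[t_0,t]\|_\infty$,
\begin{align}
V_k(t)&\le e^{-2\alpha(t-t_0)}\big[V_0(t_0)+\gamma|e(t_0)|_Q^2\big]+\frac{b\Delta^2}{2\alpha},&&k\ge0,\label{bound0}\\
V_k(t)&\le e^{-2\alpha(t-t_{N-1})}V_0(t_{N-1})+\frac{b\Delta^2}{2\alpha},&&k\ge N-1,\label{boundN}
\end{align}
where $\gamma=1$ under TOD and $\gamma=\sum_{j=1}^{N-1}1/j$ under RR.
\end{thm}

\begin{proof}
Direct differentiation (Appendix A) shows that \eqref{LMI} implies
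\begin{equation}\label{diss}
\dot V_0+2\alpha V_0\le w+b|\omega|^2\qquad\text{for almost all }t\ge t_0.
\end{equation}
Since $V_0$ has no jumps, we may integrate from any $t_p\le t$:
\begin{equation}\label{integrated}
V_0(t)\le e^{-2\alpha(t-t_p)}V_0(t_p)+\int_{t_p}^te^{2\alpha(s-t)}w(s)\,ds+\frac{b\Delta^2}{2\alpha}.
\end{equation}
The last term of \eqref{integral} equals $e^{2\alpha t}[V_0(t)-V_k(t)]$. Hence
\[
V_k(t)\le e^{-2\alpha(t-t_p)}V_0(t_p)+e^{-2\alpha(t-t_0)}\sum_{j=1}^{N-1-p}m_j(0)+\frac{b\Delta^2}{2\alpha}.
\]
For $p=N-1$ this is \eqref{boundN}. For $p=0$ it gives \eqref{bound0}, because $m_j(0)\le|e(t_0)|_Q^2/j$ always, and $m_j(0)\le m_N(0)=|e(t_0)|_Q^2/N$ under TOD.

We have $|x(t)|_P^2\le V_k(t)$ and $V_0(t_0)\le c\|x_{t_0}\|_W^2$ for a constant $c$, so \eqref{bound0} yields $x$-ISS with $\delta=2\alpha$. For the error, \eqref{means} and \eqref{memory} give
\[
|e(t)|_Q^2\le Nm_{N-k}(0)+N\sum_{l=\max\{0,k-N\}}^{k-1}|d_l|_Q^2 .
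\]
The first term is at most $N|e(t_0)|_Q^2$ and vanishes for $t\ge t_0+Nh$. The second involves at most $N+1$ values of $x$, taken at times in $[t-\tau_M-Nh,t]$. Each is bounded by the $x$-ISS estimate or, if its time precedes $t_0$, by $\|x_{t_0}\|_W$. A bounded time shift changes the exponential by a bounded factor, so $e$ satisfies the ISS estimate as well.
\end{proof}

\begin{rk}\label{rk:poly}
The matrices $A,A_1,B_i,D$ are used only in the pointwise inequality \eqref{diss}, and \eqref{LMI} is affine in them. The theorem therefore remains true when they vary measurably in a polytope, provided that \eqref{LMI} holds at its vertices with common decision variables.
\end{rk}

\section{ISS under the conditions of Liu, Fridman and Hetel}\label{sec:recover}
Parts (i) and (ii) below are Theorems 3.2 and 5.2 of \cite{LFH}. The bounds (15) and (38) of that paper are \eqref{bound0} with $\gamma=1$ and \eqref{boundRR}, respectively.

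\begin{cor}\label{cor}
Let the data of Theorem \ref{thm:main} satisfy \eqref{LMI}, without assuming \eqref{cond}.
\begin{itemize}
\item[(i)] Suppose that
\begin{equation}\label{Omega}
\Omega_i=\begin{bmatrix}U_i-\frac{1-2\alpha h}{N-1}Q_i&Q_i\\ *&Q_i-e^{-2\alpha\tau_M}G_i\end{bmatrix}<0,\qquad i=1,\dots,N.
\end{equation}
Then under TOD the system is ISS and \eqref{bound0} holds with $\gamma=1$.
\item[(ii)] Suppose that
\begin{equation}\label{RRchoice}
U_i=\frac{Q_i}{N-1},\qquad G_i=(N-1)e^{2\alpha[\tau_M+(N-2)h]}Q_i,\qquad i=1,\dots,N.
\end{equation}
If $N=2$, then under TOD and under RR the system is $x$-ISS and \eqref{bound0} holds with $\gamma=1$. If $N>2$, then under RR it is $x$-ISS and, for $t\ge t_{N-1}$,
\begin{equation}\label{boundRR}
\bar V(t)\le e^{-2\alpha(t-t_{N-1})}\big[\bar V(t_{N-1})+|e(t_{N-1})|_Q^2\big]+\frac{b\Delta^2}{2\alpha}.
\end{equation}
Here $\bar V=V_0$ on $[t_{N-1},t_N)$, and $\bar V=V_k$ on $[t_k,t_{k+1})$ for $k\ge N$.
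\end{itemize}
If the hypotheses of either part hold with $\alpha=0$, then its conclusions hold for all sufficiently small $\alpha>0$.
\end{cor}

\begin{proof}
(i) The upper left block of \eqref{Omega} gives $(N-1)U_i<Q_i$. For $v\ne0$ and $\zeta=\col\{(N-1)v,v\}$,
\[
0>\zeta^T\Omega_i\zeta\ge N|v|_{Q_i}^2-e^{-2\alpha\tau_M}|v|_{G_i}^2 .
\]
So \eqref{cond} holds and Theorem \ref{thm:main} applies.

(ii) Condition \eqref{cond} is immediate, and $\gamma=1$ for both protocols when $N=2$. For $t\ge t_N$, \eqref{boundRR} follows from \eqref{boundN}. On $[t_{N-1},t_N)$, \eqref{wbound} gives $hw\le e^{-2\alpha h}|e(t_{N-1})|_Q^2$. This interval has length at most $h$, so there \eqref{boundRR} follows from \eqref{integrated} with $p=N-1$.

Finally, $\Phi$ does not depend on $\alpha$. The other inequalities in \eqref{LMI} and \eqref{Omega} are strict and continuous in $\alpha$, also after the substitution \eqref{RRchoice}. They therefore persist from $\alpha=0$ to small $\alpha>0$.
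\end{proof}

\begin{rk}\label{rk:more}
Since \eqref{RRchoice} implies \eqref{cond}, the hypotheses of part (ii) give full ISS from time $t_0$, under both protocols and for every $N\ge2$. In \cite{LFH} they are applied to TOD only for $N=2$, and then yield only $x$-ISS. On the other hand, Lemma 3.1 of \cite{LFH} specifies constants in the estimate of $e$. Those constants are not part of either theorem, and we do not claim them.
\end{rk}

\section{Example: uncertain inverted pendulum}
For the cart-pendulum with $N=4$ nodes and $\omega=0$, Table 2 of \cite{LFH} reports the following largest feasible values of $\tau_M$ at $\alpha=0$. We quote them without recomputation.
\begin{center}
\begin{tabular}{|l|c|c|}\hline
Conditions & $\eta_m=0$ & $\eta_m=0.01$\\ \hline
\eqref{LMI}, \eqref{Omega}, used there for TOD & 0.003 & 0.012\\ \hline
\eqref{LMI}, \eqref{RRchoice}, used there for RR & 0.006 & 0.015\\ \hline
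\end{tabular}
\end{center}
By Remarks \ref{rk:poly} and \ref{rk:more}, any solution of the LMIs in the second row also certifies stability under TOD, with its matrices $Q_i$ as weights. For $\eta_m=0$ this raises the reported TOD value from $0.003$ to $0.006$.

\section{Conclusions}
For the linear NCS model with bounded delays and ordered, lossless transmissions, the TOD and RR theorems of \cite{LFH} follow from the scalar inequality \eqref{onestep} and one integration of a standard Lyapunov inequality. The two protocols differ only in how the nodes are listed. The coupling LMIs \eqref{Omega} can be replaced by the weaker comparisons \eqref{cond}.

\appendix
\section{Proof of inequality \eqref{diss}}
Let $t\in(t_k,t_{k+1})$ and $i=i_k^*$. Form $\xi$ from
\[
\xi_1=x(t),\quad\xi_2=x(t-\eta_m),\quad\xi_3=x(s_k),\quad\xi_4=x(t-\tau_M),
\]
the errors $e_j(t_k)$, $j\ne i$, and $\omega(t)$. For almost all such $t$ we have $\dot x(t)=\Xi_i\xi$, and differentiation of \eqref{V} gives
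\begin{align*}
\dot V_0+2\alpha V_0={}&2\xi_1^TP\Xi_i\xi+|\xi_1|_{S_0+2\alpha P}^2+|\Xi_i\xi|_H^2\\
&-e^{-2\alpha\eta_m}\big(|\xi_2|_{S_0}^2-|\xi_2|_{S_1}^2\big)-e^{-2\alpha\tau_M}|\xi_4|_{S_1}^2\\
&-\eta_m\int_{t-\eta_m}^te^{2\alpha(s-t)}|\dot x(s)|_{R_0}^2ds-h\int_{t-\tau_M}^{t-\eta_m}e^{2\alpha(s-t)}|\dot x(s)|_{R_1}^2ds .
\end{align*}
The exponentials in the two integrals are at least $e^{-2\alpha\eta_m}$ and $e^{-2\alpha\tau_M}$, respectively. By Jensen's inequality,
\[
\eta_m\int_{t-\eta_m}^t|\dot x(s)|_{R_0}^2ds\ge|\xi_1-\xi_2|_{R_0}^2 .
\]
By \eqref{timing}, $s_k\in[t-\tau_M,t-\eta_m]$. Put $f(s)=\col\{\dot x(s),0\}$ for $s\ge s_k$ and $f(s)=\col\{0,\dot x(s)\}$ for $s<s_k$. Jensen's inequality with $\Phi\ge0$ gives the reciprocally convex bound of \cite{PKJ}:
\[
h\int_{t-\tau_M}^{t-\eta_m}|\dot x(s)|_{R_1}^2ds=h\int_{t-\tau_M}^{t-\eta_m}|f(s)|_\Phi^2ds\ge|\col\{\xi_2-\xi_3,\xi_3-\xi_4\}|_\Phi^2 .
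\]
Comparing with \eqref{Pi}, we obtain
\[
\dot V_0+2\alpha V_0-w-b|\omega|^2\le\xi^T\big(\Pi_i+\Xi_i^TH\Xi_i\big)\xi .
\]
The right-hand side is nonpositive by \eqref{LMI} and the Schur complement. \qed

\end{document}
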